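\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{indentfirst}
\usepackage[margin=2.3cm]{geometry}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{A Sharp Lower Bound in the Aerodynamic\\Newton Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Newtonian resistance of a convex body of given height is bounded from below in terms of the inradius, volume and surface area of its base. The bound holds for bases of every dimension $n\ge2$, and thin bases attain it in the limit. For the unit disc it shows that, at every height, no convex body improves on the best convex hull of the base and a flat front part by more than $15\%$. The same method shows that for heights $M\ge4$ no optimal body over the unit disc has a rotational symmetry of order three or more.
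\end{abstract}

\section{Introduction}

In the \emph{Principia}, Newton computed the resistance that a convex body meets in a parallel flow of non-interacting particles. If the exposed surface is the graph of a convex function $u$ over a base $\Omega$, the resistance is proportional to
\[
	J(u)=\int_\Omega\frac{dx}{1+|u'(x)|^2}.
\]
He minimized it among the bodies of revolution of height $M$ over the unit disc. For large $M$ his minimum behaves like $\frac{27}{32}\pi M^{-2}\approx2.651\,M^{-2}$.

Buttazzo and Kawohl \cite{BK} posed the problem for all convex bodies, and Newton's body turned out not to be optimal in this class \cite{Brock}. Since then the least resistance has mostly been approached from above. Guasoni's ``screwdriver'' \cite{Guasoni}, the convex hull of the disc and a segment, gives about $2.145\,M^{-2}$ for large $M$ (see \cite{LWZ}). Lachand-Robert and Peletier \cite{LRP} found the best convex hull of the disc and a flat front part. Lokutsievskiy and Zelikin \cite{LZ1,LZ2} used Hessian measures to study this class and the class of convex hulls of the disc and a vertical plane curve, called Maxwell's stratum. Numerical candidates were computed in \cite{LRO,Wachsmuth}. Several of the proposed bodies were later proved to be non-optimal \cite{LWZ}. A recent survey is \cite{Buttazzo}.

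These results leave open how much can still be gained. To answer this one needs a lower bound valid for all convex bodies, and the bounds known to us are too weak: for large $M$ the better of them gives $0.785\,M^{-2}$. The difficulty is that the integrand is concave in the directions orthogonal to $u'$, so the usual sufficient conditions of the calculus of variations do not apply.

The bound proved below gives $\frac{16}{27}\pi M^{-2}\approx1.862\,M^{-2}$ for large $M$. It holds for every convex base and every height, and among all bases it is best possible. We do not claim that it is sharp for the disc itself.

\section{Statement of the problem}

We follow the notation of \cite{LZ1}. Let $n\ge2$ and $M>0$, and let $\Omega\subset\R^n$ be a compact convex set with interior points. Its volume, surface area and inradius are denoted by
\[
	V=L^n(\Omega),\qquad S=H^{n-1}(\partial\Omega),\qquad r=\max_{x\in\Omega}\dist(x,\partial\Omega).
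\]
They satisfy the classical inequalities $1<rS/V\le n$. The class $C_M$ consists of the closed convex functions $u$ with $\dom u=\Omega$, $\inf u=0$ and $u|_\Omega\le M$. The problem is
\begin{equation}
\label{problem}
	J(u)\to\min,\qquad u\in C_M.
\end{equation}
It has a solution \cite{BFK}.

Let $\delta_A$ be the indicator function of a set $A$ (zero on $A$ and $+\infty$ outside), and let $v_1\vee v_2$ be the largest convex function below $v_1$ and $v_2$. When $\Omega$ is the unit disc, the two classes studied in \cite{LZ1} are
\[
	C_M^h=\{u\in C_M:u=(\delta_\Omega+M)\vee\delta_\omega\},\qquad
	C_M^m=\{u\in C_M:u=(\delta_\Omega+M)\vee u_0\}.
\]
Here the front part $\omega\subset\Int\Omega$ is a compact convex set, and the Maxwell stratum $u_0$ is a convex function whose domain is a diameter.

We shall use the convex envelope $\varphi$ of the function $1/(1+\rho^2)$ on $[0;\infty)$, and $\psi=-\varphi'$:
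\[
	\varphi(\rho)=\begin{cases}1-\rho/2,&\rho\le1;\\ 1/(1+\rho^2),&\rho\ge1;\end{cases}
	\qquad
	\psi(\rho)=\begin{cases}1/2,&\rho\le1;\\ 2\rho/(1+\rho^2)^2,&\rho\ge1.\end{cases}
\]
The function $\psi$ is positive, continuous and nonincreasing, and $\psi'<0$ for $\rho>1$.

We know of two earlier lower bounds in problem \eqref{problem}.

\begin{enumerate}
	\item \textit{The single impact bound} (Buttazzo, Ferone and Kawohl \cite{BFK}). For $n=2$,
	\[
		J(u)\ge\frac12\int_\Omega\Big(1-\frac{M}{\sqrt{M^2+\dist^2(x,\partial\Omega)}}\Big)dx.
	\]
	Plakhov \cite{PlakhovSIC} proved that this is the exact infimum in the larger class of bodies hit at most once by each particle. For the unit disc it behaves like $\frac{\pi}{24}M^{-2}$.

	\item \textit{The co-area bound.} The co-area formula, used as in \cite[\S5]{LZ1}, gives $\int_\Omega|u'|\,dx\le MS$. So $J(u)\ge V\varphi(MS/V)$ by Jensen's inequality. For the unit disc this behaves like $\frac{\pi}{4}M^{-2}$.
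\end{enumerate}

The results of this paper are the following.

\begin{itemize}
	\item We prove $J(u)\ge V\,\Phi_n(M/r,\,rS/V)$ for all $u\in C_M$, with an explicit function $\Phi_n$ (see \S\ref{sec:bound}).
	\item We show that $\Phi_n$ is best possible for all values of its two arguments. The extremal sequences have thin bases (see \S\ref{sec:thin}).
	\item For the unit disc we deduce that $\min_{C_M}J\ge0.85\inf_{C_M^h}J$ for all $M$, and $\min_{C_M}J\ge0.85\inf_{C_M^m}J$ for $M\ge1$ (see \S\ref{sec:disc}).
	\item For the unit disc and $M\ge4$ we prove that no optimal solution has a rotational symmetry of order three or more (see \S\ref{sec:symmetry}).
\end{itemize}

\section{The modulus of the gradient}
\label{sec:gradient}

The idea is to estimate, for each $\rho$ separately, the integral
\[
	I(\rho)=\int_\Omega\big(\rho-|u'(x)|\big)_+\,dx.
\]
In the language of \cite{LZ1}, this is the integral of $(\rho-|p|)_+$ against the Hessian measure $F_0(dp|u^*)$. Since $\varphi(\sigma)=\int_0^\infty(\rho-\sigma)_+|\psi'(\rho)|\,d\rho$, we have
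\begin{equation}
\label{eq:layers}
	J(u)\ge\int_\Omega\varphi(|u'|)\,dx=\int_0^\infty I(\rho)\,|\psi'(\rho)|\,d\rho.
\end{equation}

We begin with two reductions. A similarity of $\R^{n+1}$ preserves $J/V$, $M/r$ and $rS/V$. So in this section and in the proof of Theorem \ref{thm:bound} we assume that \emph{$r=1$ and $\Omega$ contains the unit ball centered at the origin}.

Next, let $C_M^b$ be the set of convex functions $u:\Omega\to[0;M]$ such that
\begin{equation}
\label{eq:boundary}
	M-j\dist(x,\partial\Omega)\le u(x)\le M\quad\mbox{on }\Omega\mbox{ for some }j>0.
\end{equation}
A convex function satisfying \eqref{eq:boundary} equals $M$ on $\partial\Omega$. It is also $j$-Lipschitz, because $u(x)+|p|\dist(x,\partial\Omega)\le M$ for every subgradient $p$ at an interior point $x$.

If $u\in C_M$, then $u_j=\max\{u,\,M-j\dist(\cdot,\partial\Omega)\}$ belongs to $C_M^b$, since the distance is concave on $\Omega$. The functions $u_j$ and $u$ coincide outside the $M/j$-neighborhood of $\partial\Omega$. Hence $J(u_j)\to J(u)$ as $j\to\infty$, and \emph{it suffices to prove lower bounds for $J$ on $C_M^b$}.

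For a compact convex set $A$, put $\mathcal P(A)=H^{n-1}(\partial A)$ if $\Int A\ne\emptyset$, and $\mathcal P(A)=0$ otherwise. This functional is homogeneous of degree $n-1$ and monotone under inclusion \cite{Schneider}. For $u\in C_M^b$ and $t\in[0;M]$, let
\[
	A_t=\{u\le t\},\qquad P(t)=\mathcal P(A_t)\le S,\qquad W(t)=\int_0^tP(\tau)\,d\tau.
\]
If $\min u<\tau<M$, then $u^{-1}(\tau)=\partial A_\tau$. So the co-area formula gives $W(t)=\int_{A_t}|u'|\,dx$, and therefore
\begin{equation}
\label{eq:trivial}
	I(\rho)\ge\rho\,L^n(A_t)-W(t)\qquad\mbox{for }\rho\ge0,\ 0\le t\le M.
\end{equation}

The weakness of \eqref{eq:trivial} is that a level set may have a large surface area and almost no volume. This is just what happens for the screwdriver. The following key lemma gives an estimate that contains no volume.

\begin{lemma}
\label{lm:key}
	Let $u\in C_M^b$. Then, for all $\rho\ge M$ and $0\le t\le M$,
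	\begin{equation}
	\label{eq:key}
		I(\rho)\ge\frac{t+\rho-M}{n}\,P(t)-W(t).
	\end{equation}
\end{lemma}

In the proof we take the convex hull of the body and a point in front of it. In the dual space this is the truncation $u^*\mapsto\max\{u^*,\rho-M\}$. With a point close to the surface, the same operation has been used as a local variation by Plakhov \cite{PlakhovNose} (``nose stretching'') and in \cite{LWZ}. The comparison of two nested bodies through the surface areas of their level sets is taken from \cite[\S5]{LZ1}.

\begin{proof}
	Put $k=\rho-M\ge0$ and $\hat u=u\vee(\delta_{\{0\}}-k)$, that is,
	\[
		\hat u(x)=\min\big\{\lambda u(y)-(1-\lambda)k:\ x=\lambda y,\ y\in\Omega,\ 0\le\lambda\le1\big\}.
	\]
	Then $-k\le\hat u\le u$. We may take $j\ge\rho$ in \eqref{eq:boundary}. The convex function $M-j\dist(\cdot,\partial\Omega)$ then lies below $u$ and is at most $-k$ at the origin. So $\hat u$ also satisfies \eqref{eq:boundary}.

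	First we show that
	\begin{equation}
	\label{eq:pointwise}
		|\hat u'|-|u'|\le(\rho-|u'|)_+\quad\mbox{almost everywhere in }\Omega.
	\end{equation}
	Let $x\ne0$ be an interior point at which both functions are differentiable. If $\hat u(x)=u(x)$, then $u-\hat u$ has a minimum at $x$, so the left-hand side vanishes.

	If $\hat u(x)<u(x)$, then the minimum defining $\hat u(x)$ is attained at a pair $(\lambda,y)$ with $0<\lambda<1$. The inequality $\hat u(\tau y)\le\tau u(y)-(1-\tau)k$ holds for all $\tau\in[0;1]$ and is an equality at $\tau=\lambda$. Hence $\langle\hat u'(x),y\rangle=u(y)+k$, which gives
	\[
		\langle\hat u'(x),x\rangle-\hat u(x)=k.
	\]
	So the affine function supporting $\hat u$ at $x$ is $z\mapsto\langle\hat u'(x),z\rangle-k$. It is at most $M$ on $\Omega$, and in particular on the unit ball. Thus $|\hat u'(x)|\le M+k=\rho$, and \eqref{eq:pointwise} is proved.

	Now we compare the level sets. We may assume $(t+k)P(t)>0$, since otherwise \eqref{eq:key} is obvious. Let $\hat A_\tau=\{\hat u\le\tau\}$. The definition of $\hat u$ gives
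	\[
		\hat A_\tau\supset\frac{\tau+k}{t+k}A_t\quad\mbox{for }-k\le\tau\le t,
		\qquad
		\hat A_\tau\supset A_\tau\quad\mbox{for }t\le\tau\le M.
	\]
	By the co-area formula,
	\[
		\int_\Omega|\hat u'|\,dx=\int_{-k}^M\mathcal P(\hat A_\tau)\,d\tau
		\ge P(t)\int_{-k}^t\Big(\frac{\tau+k}{t+k}\Big)^{n-1}d\tau+W(M)-W(t).
	\]
	The last integral equals $(t+k)/n$. It remains to subtract $\int_\Omega|u'|\,dx=W(M)$ and use \eqref{eq:pointwise}.
\end{proof}

The level $t$ in \eqref{eq:key} is at our disposal. The next lemma shows how to choose $t=t(\rho)$ so that the unknown function $P$ drops out of \eqref{eq:layers}.

\begin{lemma}
\label{lm:integration}
	Let $u\in C_M^b$ and $0<\rho_0<\rho_1$. Let $a\ge0$ be continuous on $[\rho_0;\rho_1]$, and let $t:[\rho_0;\rho_1]\to[0;M]$ be a continuous piecewise $C^1$ solution of
	\begin{equation}
	\label{eq:ode}
		n\psi\,t'=|\psi'|\,a.
	\end{equation}
	Then
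	\begin{equation}
	\label{eq:exact}
		\int_{\rho_0}^{\rho_1}\Big(\frac anP(t)-W(t)\Big)|\psi'|\,d\rho=\psi(\rho)W(t(\rho))\Big|_{\rho_0}^{\rho_1}.
	\end{equation}
	Moreover, for every $R>0$,
	\begin{equation}
	\label{eq:tail}
		\int_R^\infty I\,|\psi'|\,d\rho\ge V\big(\varphi(R)+R\psi(R)\big)-\psi(R)W(M).
	\end{equation}
\end{lemma}

\begin{proof}
	The function $t$ is nondecreasing and absolutely continuous, and $P$ is bounded. So $W(t(\rho))$ is absolutely continuous with derivative $P(t)t'$. By \eqref{eq:ode}, the integrand in \eqref{eq:exact} is $\psi P(t)t'+\psi'W(t)=(\psi W(t))'$.

	Inequality \eqref{eq:trivial} with $t=M$ reads $I(\rho)\ge\rho V-W(M)$. Integrating it against $|\psi'|$ gives \eqref{eq:tail}.
\end{proof}

\section{The lower bound}
\label{sec:bound}

To use Lemma \ref{lm:key} we must solve \eqref{eq:ode} with $a=t+\rho-M$. For $\mu>0$ and $\rho\ge\mu$, put
\begin{equation}
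\label{eq:a}
	a(\rho)=\int_\mu^\rho\Big(\frac{\psi(\sigma)}{\psi(\rho)}\Big)^{1/n}d\sigma,\qquad t(\rho)=a(\rho)-(\rho-\mu).
\end{equation}
Differentiation shows that these functions satisfy \eqref{eq:ode}. The function $t$ vanishes on $[\mu;\max\{\mu,1\}]$ and then increases strictly to $+\infty$. Consequently, for each $\gamma\in(0;1]$ the equation
\begin{equation}
\label{eq:R}
	a(R)=\gamma R,\qquad\mbox{or equivalently}\qquad t(R)=\mu-(1-\gamma)R,
\end{equation}
has exactly one root $R>\mu$. This root depends continuously on $(\mu,\gamma)$.

\begin{defn}
\label{def:Phi}
	For $\mu>0$ and $1<\theta\le n$, let
	\[
		\Phi_n(\mu,\theta)=\varphi(R)+\frac{\theta-1}{n-1}\,R\psi(R),
	\]
	where $R$ is the root of \eqref{eq:R} with $\gamma=\frac{n(\theta-1)}{(n-1)\theta}$.
\end{defn}

For this value of $\gamma$ we have
\begin{equation}
\label{eq:gamma}
	1-\theta(1-\gamma)=\frac{\theta\gamma}{n}=\frac{\theta-1}{n-1}.
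\end{equation}
If $\theta=n$, as is the case for a ball, then $\gamma=1$, $R>1$, and
\begin{equation}
\label{eq:Phi_ball}
	\Phi_n(\mu,n)=\frac{1+3R^2}{(1+R^2)^2},\qquad\mbox{where}\quad\int_\mu^R\psi^{1/n}d\rho=R\,\psi(R)^{1/n}.
\end{equation}

\begin{thm}
\label{thm:bound}
	For every convex base $\Omega\subset\R^n$, $n\ge2$, every $M>0$ and every $u\in C_M$,
	\[
		J(u)\ge V\,\Phi_n\Big(\frac Mr,\frac{rS}V\Big)
		\qquad\mbox{and}\qquad
		J(u)\ge V\,\Phi_n\Big(\frac Mr,n\Big).
	\]
\end{thm}

\begin{proof}
	As explained in \S\ref{sec:gradient}, we may assume that $r=1$ and $u\in C_M^b$. Put $\theta=S/V$. Take any $\gamma\in(0;1]$ and define $a$, $t$, $R$ by \eqref{eq:a} and \eqref{eq:R} with $\mu=M$. Then $t(M)=0$, and $0\le t\le M$ on $[M;R]$. Lemmas \ref{lm:key} and \ref{lm:integration} give
	\[
		\int_M^RI\,|\psi'|\,d\rho\ge\psi(R)W(t(R)).
	\]
	We add \eqref{eq:tail} and use \eqref{eq:layers}:
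	\[
		J(u)\ge V\big(\varphi(R)+R\psi(R)\big)-\psi(R)\big(W(M)-W(t(R))\big).
	\]
	Since $P\le S$, the last difference is at most $S(M-t(R))=\theta V(1-\gamma)R$. Thus
	\[
		J(u)\ge V\Big(\varphi(R)+\big(1-\theta(1-\gamma)\big)R\psi(R)\Big).
	\]
	The value of $\gamma$ from Definition \ref{def:Phi} gives the first inequality, by \eqref{eq:gamma}. The value $\gamma=1$ gives the second.
\end{proof}

\begin{remark}
\label{rm:infinity}
	Let $\mu\to\infty$ in \eqref{eq:Phi_ball}. Then $\mu^3\psi(\mu\sigma)\to2\sigma^{-3}$ uniformly for $\sigma\ge1$. So $R/\mu$ tends to the root $\sigma_n$ of the equation $\int_1^\sigma(\sigma/\tau)^{3/n}d\tau=\sigma$, and
	\[
		\mu^2\,\Phi_n(\mu,n)\to\frac3{\sigma_n^2},\qquad
		\sigma_n=\Big(\frac n3\Big)^{\frac n{n-3}}\ \ (n\ne3),\qquad\sigma_3=e.
	\]
	For $n=2$ the limit is $16/27$. Applying Theorem \ref{thm:bound} to $\lambda u$ and letting $\lambda\to\infty$, we obtain a bound in the limiting problem of \cite{LWZ}: for every plane convex base and every $u\in C_M$,
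	\[
		\int_\Omega\frac{dx}{|u'(x)|^2}\ge\frac{16}{27}\,\frac{r^2V}{M^2}.
	\]
\end{remark}

\section{Maxwell's stratum over a thin base}
\label{sec:thin}

In this section we show that Theorem \ref{thm:bound} cannot be improved.

\begin{thm}
\label{thm:sharp}
	Let $n\ge2$, $M>0$ and $1<\theta\le n$. There exist convex bases $\Omega_L\subset\R^n$ and functions $u_L\in C_M$ on them such that $r(\Omega_L)\to1$ and $S(\Omega_L)/V(\Omega_L)\to\theta$ as $L\to\infty$, and
	\[
		J(u_L)\le V(\Omega_L)\,\Phi_n(M,\theta)\qquad\mbox{for all }L.
	\]
	Consequently, neither $\Phi_n(\cdot,\cdot)$ nor $\Phi_n(\cdot,n)$ can be replaced in Theorem \ref{thm:bound} by a continuous function that is larger at some point.
\end{thm}

\begin{proof}
	Take $\gamma$ and $R$ from Definition \ref{def:Phi} with $\mu=M$. Write $x=(y,z)\in\R^{n-1}\times\R$, and put $\eta=|y|/L$ and $\zeta=|z|$. Let
	\[
		\Omega_L=\{x:\ \eta\le1,\ \zeta\le1-\gamma\eta\}.
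	\]
	Denote by $D$ twice the $(n-1)$-dimensional volume of the ball $\{|y|\le L\}$. Then
	\[
		V=D\Big(1-\gamma\,\frac{n-1}n\Big)=\frac D\theta,\qquad S=D\big(1+O(1/L)\big),\qquad r\to1.
	\]

	The first case is $R\le1$. Here $t(R)=0$, so $M=(1-\gamma)R\le1-\gamma$, and \eqref{eq:gamma} gives $\Phi_n(M,\theta)=1-\theta M/2$. Take
	\[
		u_L=\max\{0,\ \zeta+\gamma\eta-1+M\}\in C_M.
	\]
	This function is positive on a set of volume $DM=\theta MV$, and $|u_L'|\ge1$ there. Hence $J(u_L)\le V(1-\theta M/2)$.

	The second case is $R>1$. Let $\rho_0=\max\{1,M\}<R$. For $M\le\rho\le R$, put
	\[
		s(\rho)=\Big(\frac{\psi(R)}{\psi(\rho)}\Big)^{1/n},\qquad
		q(\rho)=\int_M^\rho\frac{d\sigma}{s(\sigma)},\qquad
		\ell_\rho=q(\rho)\,\eta+\rho\,(\zeta-1)+M.
	\]
	The function $s$ is constant on $[M;\rho_0]$ and then increases strictly to $s(R)=1$. Define the convex function
	\[
		u_L=\max\Big\{0,\ \max_{\rho_0\le\rho\le R}\ell_\rho\Big\}\quad\mbox{on }\Omega_L.
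	\]
	We have $q(R)=a(R)=\gamma R$ and $q'\ge1\ge\gamma$, so $q(\rho)\le\gamma\rho$. Therefore $\ell_\rho\le(q(\rho)-\gamma\rho)\eta+M\le M$ on $\Omega_L$. Also $u_L(0)=0$. Thus $u_L\in C_M$.

	Let us find the distribution of the slope in the direction $z$. We disregard the null set where $\eta=0$ or $\zeta=0$. Since
	\[
		\frac{\partial\ell_\rho}{\partial\rho}=\frac{\eta}{s(\rho)}-(1-\zeta),
	\]
	the maximum over $[\rho_0;R]$ is attained at a single point $\hat\rho(x)$. For $\rho_0\le\rho<R$, the set $\{\hat\rho\le\rho\}$ is the double cone
	\[
		K_\rho=\{\eta\le s(\rho)(1-\zeta)\}\subset\Omega_L.
	\]
	Its volume is $VN(\rho)$, where $N(\rho)=\frac\theta n\,s(\rho)^{n-1}$. Almost everywhere on $\{u_L>0\}$ we have $|u_L'|\ge|\partial_zu_L|=\hat\rho$.

	Outside $K_{\rho_0}$ we have $\ell_{\rho_0}\ge\ell_M=M\zeta>0$. So the integrand of $J$ is at most $\varphi(\hat\rho)$ there.

	On $K_{\rho_0}$ the mean value of the integrand is at most $\varphi(M)$. Indeed, if $M\ge1$, then $u_L=M\zeta$ on this set. If $M<1$, then on this set
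	\[
		u_L=\max\big\{0,\ \zeta-(1-M)(1-\eta/s(1))\big\}.
	\]
	So $u_L$ vanishes on the fraction $1-M$ of $K_1$ and has slope at least $1$ on the rest. The mean value is then at most $1-M/2=\varphi(M)$.

	Now we add the two parts, using $\varphi(\sigma)=\varphi(R)+\int_\sigma^R\psi\,d\rho$ and the constancy of $N$ on $[M;\rho_0]$. Since $\psi s^{n-1}=\psi(R)/s$, we get
	\[
		\frac{J(u_L)}V\le\varphi(R)+\int_M^R\psi N\,d\rho
		=\varphi(R)+\frac\theta n\,\psi(R)\,q(R)
		=\varphi(R)+\frac{\theta\gamma}n\,R\psi(R).
	\]
	By \eqref{eq:gamma}, the right-hand side is $\Phi_n(M,\theta)$.
\end{proof}

\begin{remark}
	If $\theta=n=2$, then $\Omega_L$ is a long rhombus. If also $M\ge1$, then $u_L$ is affine on every segment joining one of the vertices $(0,\pm1)$ to the long diagonal. So $u_L=(\delta_{\Omega_L}+M)\vee u_0$, where the Maxwell stratum $u_0$ lies over this diagonal. Thus the extremal bodies have the same structure as the bodies of the class $C_M^m$.
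\end{remark}

\section{The circular base}
\label{sec:disc}

From now on $n=2$ and $\Omega$ is the unit disc. Theorem \ref{thm:bound} states that $J\ge\pi\Phi(M)$, where $\Phi(M)=\Phi_2(M,2)$. The following table of rounded values is an illustration and is not used in the proofs. Its first and last rows are taken from \cite{PlakhovSIC}, where the last row is quoted from \cite{LRO}.

\begin{center}
\begin{tabular}{l|cccc}
	$M$ & $0.4$ & $0.7$ & $1$ & $1.5$\\ \hline
	single impact bound & $0.35$ & $0.18$ & $0.10$ & $0.05$\\
	co-area bound & $1.88$ & $1.06$ & $0.63$ & $0.31$\\
	Theorem \ref{thm:bound} & $2.09$ & $1.52$ & $1.08$ & $0.62$\\
	numerically optimized body & $2.11$ & $1.55$ & $1.14$ & $0.70$
\end{tabular}
\end{center}

Let us obtain estimates that are uniform in the height. Denote by $J_N(M)$ the least resistance of a body of revolution in $C_M$.

\begin{thm}
\label{thm:disc}
	Let $\Omega$ be the unit disc. For every $M>0$,
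	\[
		\min_{C_M}J\ge0.85\inf_{C_M^h}J\qquad\mbox{and}\qquad\min_{C_M}J\ge0.69\,J_N(M).
	\]
	For $M\ge1$ we also have
	\[
		\min_{C_M}J\ge0.85\inf_{C_M^m}J
		\qquad\mbox{and}\qquad
		\frac{0.59\,\pi}{M^2+3/4}\le\min_{C_M}J\le\frac{0.692\,\pi}{M^2+3/4}.
	\]
\end{thm}

The proof compares explicit bounds for $\Phi$ with the resistance of known bodies.

\begin{lemma}
\label{lm:Phi}
	If $M\ge1$, then $\Phi(M)\ge0.59/(M^2+3/4)$. If $M\le1$, then
	\[
		\Phi(M)\ge0.18\,(2.118-M)^2+0.1147.
	\]
\end{lemma}

\begin{proof}
	Put $Q(\rho)=\int_M^\rho\sqrt{\psi}\,d\sigma$. The function $Q^2/\rho+\varphi$ has derivative $-(Q/\rho-\sqrt\psi)^2\le0$, and it equals $\Phi(M)$ at the root $R$ in \eqref{eq:Phi_ball}. If $Q(R_0)\ge R_0\sqrt{\psi(R_0)}$, then $t(R_0)\ge M$, so $R_0\ge R$. Thus
	\begin{equation}
	\label{eq:test}
		Q(R_0)\ge R_0\sqrt{\psi(R_0)}\quad\Longrightarrow\quad\Phi(M)\ge\frac{Q(R_0)^2}{R_0}+\varphi(R_0).
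	\end{equation}

	Let $M\ge1$, $\varepsilon=M^{-2}\le1$ and $R_0=25M/9$. The substitution $\sigma=M/y^2$ gives
	\[
		Q(R_0)=2\sqrt{\frac2M}\int_{3/5}^1\frac{dy}{1+\varepsilon y^4}.
	\]
	The mean values of $y^4$ on $[\frac35;\frac45]$ and $[\frac45;1]$ are $0.24992$ and $0.67232$. By Jensen's inequality,
	\[
		Q(R_0)\ge\frac45\sqrt{\frac2M}\,H,\qquad\mbox{where}\quad
		H=\frac12\Big(\frac1{1+0.25\varepsilon}+\frac1{1+0.673\varepsilon}\Big).
	\]
	Here $H=c/(c^2-d^2)$ with $c=1+0.4615\varepsilon$ and $d=0.2115\varepsilon$. Hence
	\[
		H^{-2}\le c^2-2d^2+d^4\le E,\qquad\mbox{where}\quad E=1+0.923\varepsilon+0.13\varepsilon^2.
	\]
	We have $R_0\sqrt{\psi(R_0)}=\frac35\sqrt{2/M}\,/(1+0.1296\varepsilon)$, and $9E\le16(1+0.1296\varepsilon)^2$ for $\varepsilon\le1$. So \eqref{eq:test} applies, and
	\[
		M^2\Phi(M)\ge\frac{0.4608}E+\frac{0.1296}{1+0.13\varepsilon}
		\ge\frac{0.5904+0.1795\varepsilon+0.0168\varepsilon^2}{1+1.053\varepsilon+0.25\varepsilon^2+0.0169\varepsilon^3}
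		\ge\frac{0.59}{1+0.75\varepsilon}.
	\]
	The last inequality holds coefficient by coefficient after clearing denominators.

	Now let $M\le1$ and $R_0=25/9$. The computation above for height $1$ gives $\int_1^{R_0}\sqrt\psi\,d\sigma\ge1.118/\sqrt2$, and it shows that this integral alone is at least $R_0\sqrt{\psi(R_0)}$. The interval $[M;1]$ adds $(1-M)/\sqrt2$. So \eqref{eq:test} applies with $Q(R_0)\ge(2.118-M)/\sqrt2$ and $\varphi(R_0)=81/706>0.1147$.
\end{proof}

\begin{lemma}
\label{lm:screwdriver}
	Let $u_s=(\delta_\Omega+M)\vee\delta_\omega\in C_M^h\cap C_M^m$, where $\omega$ is the segment with ends $(\pm\frac59,0)$. Then
	\[
		J(u_s)\le\frac{0.683\,\pi}{M^2+0.683}\quad\mbox{for }M>0,
		\qquad
		J(u_s)\le\frac{0.692\,\pi}{M^2+3/4}\quad\mbox{for }M\ge1.
	\]
\end{lemma}

\begin{proof}
	Put $b=5/9$. The slope of $u_s$ equals $M$ on two triangles of total area $2b$. The rest of the graph consists of two conical parts. On the generator ending at $(\cos\alpha,\sin\alpha)$ the slope is $M/w$, where $w=1-b|\cos\alpha|$, and the element of area in $\Omega$ is $\frac12w\,d\alpha$. We have
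	\[
		\frac12\int_0^{2\pi}w\,d\alpha=\pi-2b=2.03048\ldots,
	\]
	\[
		\frac12\int_0^{2\pi}w^3d\alpha=\pi-6b+\frac{3\pi}2b^2-\frac43b^3=1.03407\ldots
	\]
	Put $w=1$ on the triangles. The integrand $w^2/(M^2+w^2)$ is concave and increasing in $w^2$, and the mean value of $w^2$ over $\Omega$ is $0.68283\ldots$ So Jensen's inequality gives the first estimate.

	Applying Jensen's inequality on the conical parts only, we obtain
	\[
		\frac{J(u_s)}\pi\le\frac{0.3537}{M^2+1}+\frac{0.3292}{M^2+0.509}.
	\]
	For $M\ge1$ we have $M^2+1\le1.33\,(M^2+0.509)$, so
	\[
		\Big(M^2+\frac34\Big)\frac{J(u_s)}\pi\le0.6829-\frac{0.0884}{M^2+1}+\frac{0.0794}{M^2+0.509}
		\le0.6829+\frac{0.0173}{M^2+1}<0.692.\qedhere
	\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
	Let $M\ge1$. The two-sided estimate follows from Theorem \ref{thm:bound} and Lemmas \ref{lm:Phi} and \ref{lm:screwdriver}. So do the comparisons with $C_M^h$ and $C_M^m$, since $0.59/0.692>0.85$. For $u=M|x|^{4/3}$, the mean value of $M^2|u'|^{-2}$ is $27/32$. By Jensen's inequality,
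	\[
		J_N(M)\le\frac{27}{32}\cdot\frac{\pi}{M^2+27/32}\le\frac{27}{32}\cdot\frac{\pi}{M^2+3/4},
	\]
	and $0.59\cdot\frac{32}{27}>0.69$.

	Let $M\le1$. We use Newton's optimal truncated cone, which is a body of revolution and belongs to $C_M^h$. Its front part is the disc of radius $v\in(0;1)$, where $(1-v)^2=M^2v$. Its resistance is $\pi v^2+\pi(1-v^2)\frac v{1+v}=\pi v$. By the concavity of the square root,
	\[
		v=1+\frac{M^2}2-M\sqrt{1+\frac{M^2}4}\le1-M+\frac{M^2}2-0.118M^3.
	\]
	So Lemma \ref{lm:Phi} gives
	\[
		\Phi(M)-0.85\,v\ge0.072+0.087M-0.245M^2+0.1M^3.
	\]
	The right-hand side is positive, because $0.072\ge0.072M^2$ and $0.087M+0.1M^3\ge0.18M^2$. This proves both inequalities for $M\le1$.
\end{proof}

\section{Lack of rotational symmetry}
\label{sec:symmetry}

An optimal solution over the disc is never a body of revolution \cite{Brock}. The computations in \cite{LRO,Wachsmuth} suggest more. For small heights the solution appears to have the symmetry of a regular polygon, while for large heights its front part appears to be a segment. In the class $C_M^h$ such a transition was proved in \cite{LRP}. Here we show that, in the whole class $C_M$, the polygonal symmetry is indeed lost at large heights.

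\begin{thm}
\label{thm:symmetry}
	Let $\Omega$ be the unit disc and $M\ge4$. If $u\in C_M$ is invariant under the rotation through $2\pi/m$ about the origin for some integer $m\ge3$, then
	\[
		J(u)\ge\frac{0.684\,\pi}{M^2+0.684}>J(u_s).
	\]
	In particular, $u$ is not an optimal solution.
\end{thm}

The reason is that symmetric level sets cannot be thin, so \eqref{eq:trivial} becomes effective for small slopes. We need the following elementary reverse isoperimetric inequality.

\begin{lemma}
\label{lm:reverse}
	If a compact convex set $A\subset\R^2$ is invariant under the rotation through $2\pi/m$ about the origin, $m\ge3$, then $\mathcal P(A)^2\le12\sqrt3\,L^2(A)$.
\end{lemma}

\begin{proof}
	We may assume $\Int A\ne\emptyset$. Then $0\in\Int A$. Let $d=\dist(0,\partial A)$. The supporting line at a nearest boundary point and its rotated copies bound a regular $m$-gon containing $A$. Hence $\mathcal P(A)\le2md\tan\frac\pi m\le6\sqrt3\,d$. On the other hand, all supporting lines are at distance at least $d$ from the origin, so $d\,\mathcal P(A)\le2L^2(A)$.
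\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:symmetry}]
	First let $M=4$. We claim that
	\begin{equation}
	\label{eq:four}
		J(u)\ge0.041\,\pi.
	\end{equation}
	The approximation in \S\ref{sec:gradient} preserves the symmetry, so we may assume $u\in C_M^b$. By \eqref{eq:trivial}, Lemma \ref{lm:reverse} and completion of the square, for all $\rho>0$, $t\in[0;4]$ and $a\in\R$,
	\begin{equation}
	\label{eq:sym}
		I(\rho)\ge\frac{\rho P(t)^2}{12\sqrt3}-W(t)\ge\frac a2P(t)-W(t)-\frac{3\sqrt3\,a^2}{4\rho}.
	\end{equation}
	Put $\rho_1=4.3$ and $t_1=0.85$. We use \eqref{eq:sym} for $\rho\le\rho_1$ and then switch to Lemma \ref{lm:key}.

	On $[1;\rho_1]$ the level follows Newton's profile. Let
	\[
		G(\rho)=\int_1^\rho\frac{\sigma|\psi'(\sigma)|}{\psi(\sigma)^2}\,d\sigma
		=\frac12\Big(\frac34\rho^4+\rho^2-\ln\rho-\frac74\Big),
	\]
	and put
	\[
		t(\rho)=\frac{t_1G(\rho)}{G(\rho_1)},\qquad a(\rho)=\frac{2t_1\rho}{G(\rho_1)\psi(\rho)}.
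	\]
	These functions satisfy \eqref{eq:ode}. So \eqref{eq:sym} and \eqref{eq:exact} give
	\begin{equation}
	\label{eq:part1}
		\int_1^{\rho_1}I\,|\psi'|\,d\rho\ge\psi(\rho_1)W(t_1)-\frac{3\sqrt3\,t_1^2}{G(\rho_1)}
		\ge\psi(\rho_1)W(t_1)-0.0088\,\pi,
	\end{equation}
	since $G(\rho_1)=135.84\ldots$

	For $\rho\ge\rho_1$ we put instead
	\[
		a(\rho)=\frac1{\sqrt{\psi(\rho)}}\Big(1.15\sqrt{\psi(\rho_1)}+\int_{\rho_1}^\rho\sqrt\psi\,d\sigma\Big),
		\qquad t(\rho)=a(\rho)-(\rho-4).
	\]
	Again \eqref{eq:ode} holds, $t$ increases, and $t(\rho_1)=t_1$. We have
	\[
		1.15\sqrt{\psi(4.3)}>0.173,\qquad7.65\sqrt{\psi(7.65)}<0.503,
	\]
	\[
		\int_{4.3}^{7.65}\sqrt\psi\,d\sigma\ge\sqrt2\int_{4.3}^{7.65}\big(\sigma^{-3/2}-\sigma^{-7/2}\big)d\sigma>0.33.
	\]
	Hence $a(7.65)>7.65$, and $t(R)=4$ for some $R\in(\rho_1;7.65)$. Lemmas \ref{lm:key} and \ref{lm:integration} give
	\begin{equation}
	\label{eq:part2}
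		\int_{\rho_1}^RI\,|\psi'|\,d\rho\ge\psi(R)W(4)-\psi(\rho_1)W(t_1).
	\end{equation}

	When we add \eqref{eq:part1}, \eqref{eq:part2} and \eqref{eq:tail}, all the terms with $W$ cancel. The function $\varphi(R)+R\psi(R)=(1+3R^2)/(1+R^2)^2$ decreases for $R\ge1$ and exceeds $0.0498$ at $R=7.65$. So \eqref{eq:layers} gives $J(u)\ge(0.0498-0.0088)\pi$, which is \eqref{eq:four}.

	Now let $M\ge4$ and $\lambda=M^2/16\ge1$. The function $\tilde u=4u/M\in C_4$ has the same symmetry, and
	\[
		\frac1{1+|u'|^2}=g\Big(\frac1{1+|\tilde u'|^2}\Big),\qquad\mbox{where}\quad g(y)=\frac y{\lambda-(\lambda-1)y}.
	\]
	The function $g$ is convex and increasing on $[0;1]$. By Jensen's inequality and \eqref{eq:four},
	\[
		\frac{J(u)}\pi\ge g(0.041)=\frac c{M^2+c},\qquad\mbox{where}\quad c=\frac{16\cdot0.041}{0.959}>0.684.
	\]
	It remains to compare this with the first estimate of Lemma \ref{lm:screwdriver}.
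\end{proof}

\begin{thebibliography}{99}

\bibitem{Brock}
F.~Brock, V.~Ferone, and B.~Kawohl.
\newblock A symmetry problem in the calculus of variations.
\newblock {\em Calculus of Variations and Partial Differential Equations}, 4(6):593--599, 1996.

\bibitem{Buttazzo}
G.~Buttazzo.
\newblock The problem of minimal resistance, old and new.
\newblock arXiv:2511.01041, 2025.

\bibitem{BFK}
G.~Buttazzo, V.~Ferone, and B.~Kawohl.
\newblock Minimum problems over sets of concave functions and related questions.
\newblock {\em Mathematische Nachrichten}, 173(1):71--89, 1995.

\bibitem{BK}
G.~Buttazzo and B.~Kawohl.
\newblock On {Newton}'s problem of minimal resistance.
\newblock {\em The Mathematical Intelligencer}, 15(4):7--12, 1993.

\bibitem{Guasoni}
P.~Guasoni.
\newblock {\em Problemi di ottimizzazione di forma su classi di insiemi convessi}.
\newblock Tesi di Laurea, Universit\`a di Pisa, 1995--1996.

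\bibitem{LRO}
T.~Lachand-Robert and \'E.~Oudet.
\newblock Minimizing within convex bodies using a convex hull method.
\newblock {\em SIAM Journal on Optimization}, 16(2):368--379, 2005.

\bibitem{LRP}
T.~Lachand-Robert and M.~Peletier.
\newblock Newton's problem of the body of minimal resistance in the class of convex developable functions.
\newblock {\em Mathematische Nachrichten}, 226(1):153--176, 2001.

\bibitem{LWZ}
L.~Lokutsievskiy, G.~Wachsmuth, and M.~Zelikin.
\newblock Non-optimality of conical parts for {Newton}'s problem of minimal resistance in the class of convex bodies and the limiting case of infinite height.
\newblock arXiv:2009.12128, 2020.

\bibitem{LZ1}
L.~V. Lokutsievskiy and M.~I. Zelikin.
\newblock Hessian measures in the aerodynamic {Newton} problem.
\newblock arXiv:1709.00241, 2017.

\bibitem{LZ2}
L.~V. Lokutsievskiy and M.~I. Zelikin.
\newblock The analytical solution to {Newton}'s aerodynamic problem in the class of bodies with vertical plane of symmetry and developable side boundary.
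\newblock arXiv:1905.02028, 2019.

\bibitem{PlakhovSIC}
A.~Plakhov.
\newblock Newton's problem of minimal resistance under the single-impact assumption.
\newblock arXiv:1405.0122, 2014.

\bibitem{PlakhovNose}
A.~Plakhov.
\newblock Method of nose stretching in {Newton}'s problem of minimal resistance.
\newblock arXiv:2003.06682, 2020.

\bibitem{Schneider}
R.~Schneider.
\newblock {\em Convex Bodies: The Brunn--Minkowski Theory}.
\newblock Cambridge University Press, Cambridge, second edition, 2014.

\bibitem{Wachsmuth}
G.~Wachsmuth.
\newblock The numerical solution of {Newton}'s problem of least resistance.
\newblock {\em Mathematical Programming}, 147(1):331--350, 2014.

\end{thebibliography}

\end{document}
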